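# Boundedly Many Link Orbits Can Require Unbounded Weisfeiler–Leman Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Link representation models are judged by whether they separate non-automorphic node pairs, and graph symmetry has been proposed as a guide to how expressive they must be. We show that even a constant bound on the number of link orbits does not bound the Weisfeiler–Leman (WL) order required. For every $\alpha>0$ there is a constant $C$ for which we construct three infinite families of featureless $n$-node graphs. The first consists of pairs of non-isomorphic vertex-transitive graphs with at most $C$ orbits on node pairs that WL of order $(\log n)^\alpha$ cannot distinguish. In the second, a single vertex-transitive graph with at most $C$ pair orbits has non-automorphic links that no model of this order separates. In the third, almost all links are pairwise non-automorphic, yet every model of this order outputs at most $C$ different vectors. The bounds cover deterministic $k_\phi$-$k_\rho$-$m$ models of any radius and depth whose encoders and structural features have at most this order.

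## 1 Introduction

A Graph Neural Network (GNN) that represents a link through its two endpoints confuses any two links whose endpoints are automorphic [9, 10]. Structural features and link-dependent labels remove many of these collisions. Lachi et al. [1] organize such methods into the $k_\phi$-$k_\rho$-$m$ framework, where $k_\phi,k_\rho$ are the WL orders of two node encoders and $m$ is a neighborhood radius. They also report that expressive models help most on symmetric datasets. They measure symmetry by the number of node orbits, and estimate that number by counting WL colors. Shao et al. [11] pursue a quantitative approach at the level of edges.

How far can this connection between symmetry and expressiveness be taken? A natural strengthening is to count orbits of *links*. If a graph has only $C$ kinds of links, one might expect some order depending only on $C$ to separate them. Conversely, if models of very high order see only $C$ kinds of links, one might expect the graph to be symmetric.

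The standard lower bounds do not address these expectations. Cai, Fürer and Immerman [2] showed that linear WL order can be necessary. This was extended to coherent configurations [4] and to vertex-transitive graphs [5]. These examples use bounded-degree templates, so distances alone split their links into unboundedly many classes. Recently, Novotný [6] and Dbouk et al. [7] proved that the largest WL dimension of strongly regular graphs is $\Theta(\log n)$. Strong regularity means that 2-WL sees three kinds of pairs, but it does not bound the number of orbits: the graphs of [7] are rigid. To our knowledge, no family with boundedly many pair orbits was known to have unbounded WL dimension.

We refute both expectations. **First**, we prove that the WL dimension is *not bounded by any function of the number of pair orbits*, even for vertex-transitive graphs and even if a fixed power of $\log n$ is allowed as a factor. The same holds for the order needed to separate the links of one graph. **Second**, we give an *algebraic construction* of these examples. It uses a product of two locally invisible obstructions, together with a gadget that adds in $\mathbb F_p$ while keeping the number of pair orbits independent of $p$. **Third**, we exhibit a *collapse to constantly many representations* on graphs with $(1-o(1))\binom n2$ pairwise non-automorphic links, for all models up to a given polylogarithmic order.

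## 2 Preliminaries

Graphs are finite, simple and undirected, with constant node features. A link is any pair of nodes.

**Definition 2.1** (*automorphic links, rank*). Two links are **automorphic** if an automorphism maps the endpoint set of one onto that of the other. The **rank** $\operatorname{rk}(G)$ is the number of orbits of $\operatorname{Aut}(G)$ on $V_G\times V_G$. It bounds the number of classes of automorphic links.

**Definition 2.2** (*symmetry measures* [1]). If $G$ has $n$ nodes, $o$ node orbits and $\hat o$ stable 1-WL colors, then
$$r_G=1-\frac{o-1}{n-1},\qquad \hat r_G=1-\frac{\hat o-1}{n-1}.$$

**Definition 2.3** (*pebble equivalence*). The bijective game on $G,H$ uses $k$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a bijection $\beta:V_G\to V_H$, and Spoiler places the pair on some $(w,\beta(w))$. We write $(G,\bar u)\equiv_k(H,\bar v)$ if, starting with pebbles on $\bar u,\bar v$, Duplicator can keep the pebbled correspondence a partial isomorphism forever.

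This holds exactly when the two tuples satisfy the same formulas of $k$-variable counting logic. In particular, $\equiv_{\kappa+1}$ implies indistinguishability by $\kappa$-WL after any number of rounds, in both the folklore and the oblivious convention [2, 3].

**Definition 2.4** (*order*). A function of a graph and a tuple of at most $k$ nodes has **order $k$** if it is constant on $\equiv_k$-classes. A link model has order $k$ if all its functions do. Order $k$ implies order $k+1$.

## 3 The Limits of Higher-Order Link Representation Methods

### 3.1 The order of MP-based methods

The message-passing (MP) models of [1, Definition 3.1] compute
$$\mathrm{COMB}\Big(g\big(\phi(u),\phi(v)\big),\ \mathrm{AGG}\big\{\!\!\big\{\psi\big(\rho(i,h(u,v)),u,v\big):\operatorname{dist}(i,\{u,v\})\le m\big\}\!\!\big\}\Big).$$
Here $h$ supplies link-dependent node features and $\psi$ applies a link-dependent coefficient. We call the feature and the coefficient of node $i$ its *structural features*. They must be restricted in some way, since otherwise they could simply name the orbit of $(u,v)$.

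**Proposition 3.1.** *Consider a deterministic model of this form. Suppose that $\phi$ and $\rho$ are bounded by $\kappa$-WL, and that the structural features have order $\kappa+3$ as functions of $(G,u,v,i)$. Then the model has order $\kappa+3$, for every radius and number of layers. This remains true if $\rho$ runs on the enclosing subgraph of the link.*

Degrees, distances, walk counts, common-neighbor indicators and SEAL's distance labels are definable with four variables. Pure GNNs, NCN, Neo-GNN, ELPH with exact counts and SEAL with an invariant readout therefore have order 4. With $\kappa$-WL encoders they have order $\kappa+3$. A model that gives distinct identifiers to all nodes of the neighborhood is not covered.

### 3.2 A lower bound at bounded rank

**Theorem 3.2.** *The following hold.*

1. *For infinitely many $n$ there are non-isomorphic $n$-node graphs $G_0,G_1$, both of rank less than $10^5$, with $G_0\equiv_kG_1$ for some $k=\Omega(\sqrt{\log n})$.*
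2. *For every $\alpha>0$ there is a constant $C$ such that, for infinitely many $n$, there are non-isomorphic vertex-transitive $n$-node graphs $T_0,T_1$ of rank at most $C$ with $T_0\equiv_kT_1$ for $k=\lceil(\log n)^\alpha\rceil$.*

**Theorem 3.3.** *For every $\alpha>0$ there is a constant $C$ such that, for infinitely many $n$, some connected vertex-transitive $n$-node graph of rank at most $C$ has two non-automorphic edges that receive the same representation from every model of order $\lceil(\log n)^\alpha\rceil$.*

All proofs are in Appendix A. The limitation proved in [1] for links with automorphic endpoints concerns endpoint-only models. Theorem 3.3 shows that such collisions survive every radius, every depth and every fixed order, with one absolute bound on the number of link orbits.

For $\alpha>1$, the constant in Theorem 3.2(2) cannot be 3. Graphs of rank 3 are strongly regular, and so have WL dimension $O(\log n)$ [6, 7].

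## 4 A Synthetic Construction with Few Link Orbits

We encode a solvable and an unsolvable linear system as graphs. The encoding and Duplicator's use of translations are standard [2, 14, 15]. The difficulty is to make both systems symmetric enough. Throughout, $p$ is an odd prime and $\mathbb F=\mathbb F_p$.

### 4.1 A symmetric obstruction

A *monomial* map permutes coordinates and multiplies them by nonzero scalars.

**Definition 4.1** (*obstruction*). An **$(s,r,k)$-obstruction**, with $s\ge2$, consists of a finite set $\Phi$, subspaces $\mathcal C_1,\dots,\mathcal C_s\le\mathbb F^\Phi$ with sum $\mathcal C$, a vector $\mathbf c\in\mathbb F^\Phi$ and a group $\Gamma$ of monomial maps, such that:

- **(O1)** For each $i$, the set $\Phi$ is partitioned into *pencils* $\pi$ of size $p+1$, and $\mathcal C_i=\bigoplus_\pi\mathcal C_{i,\pi}$. Each $\mathcal C_{i,\pi}$ is two-dimensional and supported on $\pi$, and any two coordinates in $\pi$ are linearly independent on it.
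- **(O2)** We have $\mathbf c\notin\mathcal C$, but on any set of at most $k$ coordinates $\mathbf c$ agrees with an element of $\mathcal C$.
- **(O3)** The group $\Gamma$ preserves each partition, each $\mathcal C_i$ and the coset $\mathbf c+\mathcal C$. It is transitive on $\Phi$ and has at most $r$ orbits on $\Phi^2$.
- **(O4)** The stabilizer of a pencil $\pi$ of the $i$-th partition is transitive on $\mathcal C_{i,\pi}\setminus\{0\}$.
- **(O5)** For all $f,f'\in\Phi$ and $\lambda\in\mathbb F^*$, some element of $\Gamma$ fixes $f$ and $f'$ and multiplies coordinate $f$ by $\lambda$.

**Lemma 4.2.** *For every $K\ge2$ there is a prime $p$ with $2^K<p\le2^{O(K^2)}$ such that, for every $d\ge1$, a $(2d,6^d,K^d)$-obstruction exists with $|\Phi|=((p+1)(p^2+p+1))^d$.*

For $d=1$, the vector $\mathbf c$ records the failure of the projective plane over $\mathbb F_p$ to lift to $\mathbb Z/p^2$. This failure is known, see for instance [12], and follows from von Staudt's construction of addition. We also need an effective statement that, for suitable $p$, every small part of the plane does lift.

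### 4.2 Addition with few pair orbits

**Definition 4.3** (*system, compatibility graph*). A **system** has $\mathbb F$-valued variables and a family of **blocks**. A block $B$ is a set of variables with a nonempty affine space $A_B$ of allowed assignments, called its **states**. A solution is an assignment that restricts to a state on every block. The **compatibility graph** has nodes $(B,x)$ with $x\in A_B$. Distinct nodes are adjacent when their states agree on all common variables.

A *symmetry* is a monomial map followed by a translation that sends blocks to blocks and states to states. It induces an automorphism of the compatibility graph.

The single block $z=x+y$ is unsuitable for us. Two of its states determine the ratio $(x-x'):(y-y')$, which takes $p+1$ values and is preserved by translations and common rescaling. We use the following gadget instead.

**Definition 4.4** (*adder*). An **adder** has terminal variables $x,y,z$ and private variables $\xi_a,\eta_b,\theta_{a,b,t}$ for $a,b,t\in\mathbb F$. Each block requires a sequence $(v_e)_{e\in\mathbb F}$ to satisfy $v_e=v_0+e\delta$ for all $e$. There are five sorts of blocks:

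| Block | Sequence $v_e$ | Difference $\delta$ |
|---|---|---|
| $\mathsf U$ | $\xi_e$ | $x$ |
| $\mathsf U'$ | $\eta_e$ | $y$ |
| $\mathsf P_{a,t}$ | $\theta_{a,e,t}$ | $-\xi_a$ |
| $\mathsf L_{b,t}$ | $\theta_{e,b,t+be}$ | $\eta_b$ |
| $\mathsf W_{a,b}$ | $\theta_{a,b,e}$ | $z$ |

No block contains two terminals. Addition arises from the commutation relation of the Heisenberg group. Write $\theta_0=\theta_{0,0,0}$.

**Lemma 4.5.** *The adder has the following properties.*

1. *Its solutions are freely and linearly parametrized by $(x,y,\xi_0,\eta_0,\theta_0)$, and all satisfy $z=x+y$.*
2. *Every state of every block extends to a solution. For each block, some solution with $x=y=z=0$ is nonzero on it. For distinct blocks $B,B'$, some solution vanishes on $B'$ but not on $B$.*
3. *The sort-preserving linear symmetries that fix the terminals are transitive on each sort, and have at most four orbits on pairs of blocks of any two given sorts. They induce all shifts $(v_0,\delta)\mapsto(v_0+e\delta,\delta)$ on the states of each block.*

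### 4.3 The graphs

Fix an $(s,r,k)$-obstruction and $\epsilon\in\{0,1\}$. The system $S_\epsilon$ has $\Phi\times\Phi$ matrices of variables $X_1,\dots,X_s,Y_1,\dots,Y_s$. We call a position $(f,g)\in\Phi^2$ a *cell*. The blocks are as follows.

- **Pencil blocks.** For every $i$, every pencil $\pi$ of the $i$-th partition and every column of $X_i$, one block requires the entries of that column in $\pi$ to lie in $\mathcal C_{i,\pi}$. The rows of $Y_i$ are treated in the same way.
- **Adder blocks.** In each cell, a chain of $s-1$ adders computes $Z(f,g)=\sum_iX_i(f,g)$ through its partial sums. A second chain computes $Z'(f,g)=\sum_iY_i(f,g)$. All new variables belong to that cell.
- **Check blocks.** In each cell, one block requires $Z(f,g)-Z'(f,g)=\epsilon\,\mathbf c(f)\mathbf c(g)$.

The *sort* of a pencil block is its matrix. The sort of an adder block is its sort in Definition 4.4 together with the position of its adder in the cell. Check blocks form one more sort. This gives $q=12s-9$ sorts, and nodes inherit the sorts of their blocks. Let $G_\epsilon$ be the compatibility graph of $S_\epsilon$.

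**Lemma 4.6.** *The system $S_0$ is solvable and $S_1$ is not. Moreover, $G_0\equiv_kG_1$, by a strategy whose bijections preserve every block.*

**Lemma 4.7.** *For each $\epsilon$, a group of sort-preserving automorphisms of $G_\epsilon$ is transitive on the nodes of each sort, and has at most $12r^2$ orbits on ordered pairs of nodes of any two given sorts.*

Property (O2) only concerns sets of coordinates one at a time, whereas Spoiler can move pebbles indefinitely. Passing to $\mathbf c\mathbf c^\top$ closes this gap: one factor supplies local solutions, and the other reconciles different choices of them. This adapts the cup-product argument of Lusternik–Schnirelmann theory. The underlying product of linear systems is the one used for hypergraph product codes [13].

## 5 Do Higher Orders Estimate Symmetry Better?

One could try to improve the estimate $\hat r_G$ by using a higher WL order, or by counting link colors in place of node colors. Both changes can fail at once.

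**Theorem 5.1.** *For every $\alpha>0$ there is a constant $C$ such that, for infinitely many $n$, some connected $n$-node graph $H$ has the following properties, where $k=\lceil(\log n)^\alpha\rceil$.*

1. *All but $O(n^{5/6})$ nodes are fixed by every automorphism. Hence $r_H=O(n^{-1/6})$, and there are $(1-o(1))\binom n2$ pairwise non-automorphic links.*
2. *The nodes form three $\equiv_k$-classes, and $\hat r_H=1-2/(n-1)$.*
3. *Every link function of order $k$ takes at most $C$ values on $V_H\times V_H$.*

Equality and adjacency already give three classes of pairs, so part 3 is optimal up to the value of $C$. Taking $\alpha=1$ gives one constant that works against every fixed order.

## 6 Conclusion

The number of link orbits does not bound the WL order needed to separate links. The number of link colors at a fixed order does not bound the number of link orbits either. A worst-case guarantee for symmetry-based model selection therefore needs more information than these counts.

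**Limitations and Future Work.** Our graphs and constants are very large, and the results do not contradict the empirical trend in [1]. Random identifiers and informative node features are outside our scope. We do not determine the least rank at which the dimension is unbounded. Nor do we address Klin's related conjecture that subgraph counts of bounded size recognize rank 3 graphs [8]. We do not know whether rank $C$ implies dimension at most $(\log n)^{O_C(1)}$; by Theorem 3.2, the exponent would have to grow with $C$.

## A Proofs

### Proof of Proposition 3.1

Put $k=\kappa+3$ and suppose $(G,u,v)\equiv_k(G',u',v')$. Color each node $i$ of $G$ by the $\equiv_k$-class of $(G,u,v,i)$, and do the same in $G'$. The color determines the structural features and whether $i$ lies within the radius.

By leaving two pebble pairs on the links, Duplicator wins the $(\kappa+1)$-pebble game on the colored graphs from any two equally colored nodes. The strategy restricts to the enclosing subgraphs, since these are unions of color classes. Equally colored nodes therefore contribute equal vectors to AGG.

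Duplicator's first bijection preserves colors, so the two multisets agree. The values of $\phi$ at corresponding endpoints also agree. ∎

### Proof of Lemma 4.2

We use two published results.

- **Effective gradient inequality [16].** Let $f$ be a real polynomial of degree $D\ge2$ in $\nu$ variables, with $f(0)=0$ and $\nabla f(0)=0$. Then $|f|^{1-1/E}=O(|\nabla f|)$ near $0$, where $E=D(3D-3)^{\nu-1}$.
- **Briançon–Skoda theorem [17].** Let $f,g_1,\dots,g_\nu$ be holomorphic germs at $0\in\mathbb C^\nu$ and let $j\ge1$. If $|f|=O(|(g_1,\dots,g_\nu)|^{\nu+j-1})$ near $0$, then $f\in(g_1,\dots,g_\nu)^j$.

We first treat $d=1$. Let $\Phi$ be the set of flags, that is, incident point–line pairs, of the projective plane over $\mathbb F$. Represent each point by a fixed column vector $P$ and each line by a fixed row vector $\ell$.

A *lift* chooses vectors $\tilde P,\tilde\ell$ over $\mathbb Z/p^2$ that reduce to these representatives. Its *carry* $\mathbf c\in\mathbb F^\Phi$ is defined by $\tilde\ell\tilde P=p\,\mathbf c(P,\ell)$. Put
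$$\mathcal C_1=\{(P,\ell)\mapsto\ell u_P\},\qquad \mathcal C_2=\{(P,\ell)\mapsto w_\ell P\},$$
where the vectors $u_P,w_\ell$ over $\mathbb F$ are arbitrary. Adding $pu_P$ and $pw_\ell$ to a lift adds $\ell u_P+w_\ell P$ to its carry. The carries of all lifts thus form one coset of $\mathcal C=\mathcal C_1+\mathcal C_2$. Fix one lift, with carry $\mathbf c$.

**Step 1: symmetry.** The pencils are the sets of flags with a common point, for $i=1$, or a common line, for $i=2$. The space attached to $P$ is $\mathbb F^3/\langle P\rangle$, and distinct lines through $P$ give independent forms on it. Together with the dual statement, this proves (O1).

Regard $\mathbf x\in\mathbb F^\Phi$ as a function on incident pairs of nonzero vectors that is homogeneous of degree one in each argument. Then $\Gamma=\mathrm{GL}_3(\mathbb F)$ acts monomially by $(\gamma\mathbf x)(P,\ell)=\mathbf x(\gamma^{-1}P,\ell\gamma)$. It preserves both partitions and both spaces. It is transitive on flags and has six orbits on pairs of flags, by the Bruhat decomposition.

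Apply to the fixed lift a matrix over $\mathbb Z/p^2$ that reduces to $\gamma$, and rescale by units. The result is a lift with carry $\gamma\mathbf c$. This proves (O3).

Matrices fixing $P$ are transitive on the nonzero vectors of $\mathbb F^3/\langle P\rangle$, and dually for lines. This gives (O4).

In a suitable basis, any two given flags consist of coordinate points and coordinate lines. Diagonal matrices fix both flags. They multiply the coordinate of a flag $(e_i,e_j^\top)$, where $i\ne j$, by the ratio of two different diagonal entries. This gives (O5).

**Step 2: $\mathbf c\notin\mathcal C$.** Otherwise some lift preserves all incidences. Call a vector over $\mathbb Z/p^2$ *good* if it is a unit multiple of a lifted point or line. After a change of coordinates congruent to the identity modulo $p$, the points $e_1,e_2,e_3,(1,1,1)$ are good.

If two good points have independent reductions, their common annihilator is free of rank one and is generated by the lift of their joining line. Every vector in it that is nonzero modulo $p$ is therefore good. The dual statement holds for two good lines.

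It follows that the lines $y=0$, $z=0$, $y=z$, $x=y$ and the point $(1,1,0)$ are good. If $(j,0,1)$ is good, then so are, in turn,
$$x-y=jz,\qquad (j+1,1,1),\qquad x=(j+1)z,\qquad (j+1,0,1).$$
Hence $(p,0,1)$ and $(0,0,1)$ are both good. They have the same reduction but are not unit multiples of each other, a contradiction.

**Step 3: an integer certificate.** Given flags $(P_i,\ell_i)$ for $1\le i\le K$, introduce three indeterminates for each distinct point and line, and indeterminates $\omega_1,\dots,\omega_K$. Add unused ones to reach $\nu=7K$ in total. Consider the cubic form
$$Q=\sum_{i=1}^K\omega_i\,\ell_iP_i .$$
It depends only on which points and which lines coincide. So there is a list of at most $K^{2K}$ such forms, independent of $p$. Let $J$ be the ideal of the integer polynomial ring generated by the partial derivatives of $Q$. We claim that
$$D\,Q^N\in J^{N+1}\quad\text{for some positive integers }N,D\text{ with }\log D\le2^{O(K^2)}.\tag{1}$$

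Apply the gradient inequality to $|Q|^2$ on $\mathbb C^\nu=\mathbb R^{2\nu}$. Its gradient has norm $2|Q||\nabla Q|$. Hence $|Q|^{1-2/E}=O(|\nabla Q|)$ near $0$, with $E=6\cdot15^{2\nu-1}$.

Put $N=\nu E$. Since $(N+\nu)(1-2/E)\le N$, we get $|Q|^N=O(|\nabla Q|^{N+\nu})$. By Briançon–Skoda, $Q^N$ lies in the ideal of germs generated by $J^{N+1}$.

Take homogeneous parts of degree $3N$. They express $Q^N$ as a complex linear combination of products of a monomial of degree $N-2$ with $N+1$ partial derivatives. The coefficients of this combination solve an integer linear system. The system has at most $(3N+1)^\nu=2^{O(K^2)}$ equations, and its entries have absolute value at most $(3K)^{N+1}$.

By Cramer's rule, there is a rational solution with a common denominator $D$ equal to the absolute value of a nonzero minor. The logarithm of such a minor is at most $2^{O(K^2)}$. This proves (1).

**Step 4: choice of $p$.** At most $2^{O(K^2)}$ primes divide one of the integers $D$ or are at most $2^K$. By Chebyshev's estimate, some other prime satisfies $p\le2^{O(K^2)}$. Fix it.

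Suppose that $\mathbf c$ agrees with no element of $\mathcal C$ on some $K$ flags. Then some $\omega\in\mathbb F^K$ annihilates the restrictions of $\mathcal C_1$ and $\mathcal C_2$ to these flags, while $\sum_i\omega_i\mathbf c(P_i,\ell_i)\ne0$. Evaluate $Q$ at integer representatives of $\omega$ and of the fixed lift.

The derivatives with respect to the $\omega_i$ vanish modulo $p$ by incidence. The other derivatives vanish modulo $p$ because $\omega$ annihilates $\mathcal C_1$ and $\mathcal C_2$. On the other hand,
$$Q\equiv p\sum_i\omega_i\mathbf c(P_i,\ell_i)\not\equiv0\pmod{p^2}.$$
Thus $DQ^N$ has $p$-adic valuation exactly $N$, whereas (1) makes it divisible by $p^{N+1}$. This contradiction completes (O2) for $d=1$.

**Step 5: tensor powers.** For general $d$, use $\Phi^d$, the group $\Gamma^d$ and the vector $\mathbf c^{\otimes d}$. Take the $2d$ spaces that have $\mathcal C_1$ or $\mathcal C_2$ in one tensor factor and $\mathbb F^\Phi$ in all the others. The quotient by their sum is $(\mathbb F^\Phi/\mathcal C)^{\otimes d}$, in which the image of $\mathbf c^{\otimes d}$ is nonzero and invariant. Properties (O1) and (O3)–(O5) follow factor by factor.

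The annihilator of the sum is $(\mathcal C^\perp)^{\otimes d}$. By duality, (O2) follows once we show that every $\omega$ in this space with $\langle\omega,\mathbf c^{\otimes d}\rangle\ne0$ has at least $(K+1)^d$ nonzero entries. Step 4 is the case $d=1$.

For $d>1$, contract the last $d-1$ indices of $\omega$ with $\mathbf c$. The result lies in $\mathcal C^\perp$ and is not orthogonal to $\mathbf c$, so it has at least $K+1$ nonzero entries. By induction, each corresponding slice of $\omega$ has at least $(K+1)^{d-1}$ nonzero entries. ∎

### Proof of Lemma 4.5

**1.** The blocks $\mathsf U,\mathsf U'$ give $\xi_a=\xi_0+ax$ and $\eta_b=\eta_0+by$. The blocks $\mathsf P_{a,t}$, $\mathsf L_{0,t}$ and $\mathsf W_{0,0}$ then give
$$\theta_{a,b,t}=\theta_0+a\eta_0-b\xi_0-abx+tz.$$
This assignment satisfies all $\mathsf P$- and $\mathsf W$-blocks. The sequence of $\mathsf L_{b,t}$ has difference $\eta_0+b(z-x)$. So all $\mathsf L$-blocks hold exactly when $z=x+y$.

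**2.** The restriction of a solution to a block is described by the following two linear forms.

| Block | First form | Second form |
|---|---|---|
| $\mathsf U$ | $x$ | $\xi_0$ |
| $\mathsf U'$ | $y$ | $\eta_0$ |
| $\mathsf P_{a,t}$ | $\xi_0+ax$ | $\theta_0+a\eta_0+t(x+y)$ |
| $\mathsf L_{b,t}$ | $\eta_0+by$ | $\theta_0-b\xi_0+t(x+y)$ |
| $\mathsf W_{a,b}$ | $x+y$ | $\theta_0+a\eta_0-b\xi_0-abx$ |

In each row the forms are independent, and the second remains nonzero when $x=y=0$. This proves the first two assertions.

For the third, it suffices to show that the span of the two forms determines the block. The first two spans are different and do not involve $\theta_0$. In each other span, the forms without $\theta_0$ are the multiples of the first form. They determine the sort, the index $a$ of a $\mathsf P$-block, and the index $b$ of an $\mathsf L$-block.

The second form is determined modulo the first. Its coefficient of $y$ gives $t$ for $\mathsf P$, its coefficient of $x$ gives $t$ for $\mathsf L$, and its coefficients of $\eta_0,\xi_0$ give $a,b$ for $\mathsf W$.

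**3.** For $\lambda,\mu\in\mathbb F^*$ and $a_0,b_0,t_0\in\mathbb F$, put
$$a'=\lambda a+a_0,\qquad b'=\mu b+b_0,\qquad t'=\lambda\mu t+\lambda b_0a+t_0,$$
$$\xi'_{a'}=\lambda\xi_a,\qquad \eta'_{b'}=\mu\eta_b,\qquad \theta'_{a',b',t'}=\lambda\mu\,\theta_{a,b,t}.$$
Substitution in Definition 4.4 shows that this is a symmetry when the terminals are left fixed. These maps fix the blocks $\mathsf U,\mathsf U'$ and are transitive on each other sort.

The stabilizer of $\mathsf P_{0,0}$ is given by $a_0=t_0=0$. It has three orbits on $\mathsf P$-blocks: $a\ne0$, then $a=0\ne t$, and $a=t=0$. It has two orbits on $\mathsf W$-blocks, according to whether $a=0$.

The stabilizer of $\mathsf L_{0,0}$ is given by $b_0=t_0=0$. It acts on $\mathsf L$-indices by $(b,t)\mapsto(\mu b,\lambda\mu t-\mu ba_0)$, with three orbits. It has two orbits on $\mathsf P$-blocks, according to whether $t=0$, and two on $\mathsf W$-blocks, according to whether $b=0$.

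Pairs of $\mathsf W$-blocks form four orbits, according to which indices coincide.

For the shifts, take $\lambda=\mu=1$. For the five rows of the table respectively, let $(a_0,b_0,t_0)$ be $(e,0,0)$, $(0,e,0)$, $(0,e,-ea)$, $(e,0,be)$ and $(0,0,e)$, with $e$ ranging over $\mathbb F$. ∎

### Proof of Lemma 4.6

The zero assignment solves $S_0$. Choose $\omega\in\mathcal C^\perp$ with $\omega^\top\mathbf c\ne0$. A solution of $S_1$ would satisfy $\omega^\top Z=0$, $Z'\omega=0$ and $Z-Z'=\mathbf c\mathbf c^\top$. These give $(\omega^\top\mathbf c)^2=0$, which is impossible.

Let $M$ be the solution space of $S_0$. The *completion* of matrices $(X_i),(Y_j)$ is the assignment obtained by computing all partial sums and solving every adder with $\xi_0=\eta_0=\theta_0=0$. Completion is linear, and its values in a cell depend only on the matrix entries in that cell.

For $\mathbf a\in\mathcal C_i$ and $\mathbf b\in\mathcal C_j$, let $w_{ij}(\mathbf a,\mathbf b)$ be the completion of $X_i=Y_j=\mathbf a\mathbf b^\top$, with all other matrices zero. Then $w_{ij}(\mathbf a,\mathbf b)\in M$.

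*Anchor* a pencil block of $X_i$ at its column, and a pencil block of $Y_j$ at its row. Anchor every other block at both the row and the column of its cell. A set $\mathcal B$ of at most $k$ blocks has at most $k$ anchor rows and at most $k$ anchor columns.

Call $\bar{\mathbf a}\in\prod_i\mathcal C_i$ *admissible* for $\mathcal B$ if $\sum_i\mathbf a_i$ agrees with $\mathbf c$ on the anchor rows. Admissible tuples exist by (O2). Let $\sigma(\bar{\mathbf a})$ be the completion of $X_i=\mathbf a_i\mathbf c^\top$ and $Y_j=0$. It satisfies all pencil and adder blocks, as well as the check blocks of $S_1$ in the anchor rows. Hence every element of $\sigma(\bar{\mathbf a})+M$ satisfies all blocks of $\mathcal B$ in $S_1$.

**Claim.** *If $\bar{\mathbf a}$ and $\bar{\mathbf a}'$ are admissible for $\mathcal B$, then $\sigma(\bar{\mathbf a})-\sigma(\bar{\mathbf a}')$ agrees with an element of $M$ on all variables of $\mathcal B$.*

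Put $\mathbf d_i=\mathbf a_i-\mathbf a_i'$. By (O2), choose $\mathbf b_j\in\mathcal C_j$ whose sum agrees with $\mathbf c$ on the anchor columns. The element $\sum_{i,j}w_{ij}(\mathbf d_i,\mathbf b_j)$ of $M$ is the completion of
$$X_i=\mathbf d_i\Big(\sum_j\mathbf b_j\Big)^{\!\top},\qquad Y_j=\Big(\sum_i\mathbf d_i\Big)\mathbf b_j^\top.$$
In the anchor columns, $X_i$ agrees with $\mathbf d_i\mathbf c^\top$. In the anchor rows, $Y_j$ vanishes. These entries determine all variables of $\mathcal B$, which proves the claim.

Duplicator maintains an assignment $\tau\in\sigma(\bar{\mathbf a})+M$, with $\bar{\mathbf a}$ admissible for the pebbled blocks, such that every pebble pair has the form $(B,x),(B,x+\tau|_B)$. Translation by a single assignment preserves equality and adjacency, so this is a partial isomorphism.

After Spoiler lifts a pair, the set $\mathcal B$ of pebbled blocks has size at most $k-1$. For each block $B$, choose $\bar{\mathbf a}_B$ admissible for $\mathcal B\cup\{B\}$. By the claim, some $\tau_B\in\sigma(\bar{\mathbf a}_B)+M$ agrees with $\tau$ on the variables of $\mathcal B$. Duplicator plays the bijection $(B,x)\mapsto(B,x+\tau_B|_B)$. If Spoiler picks a node of $B$, then $\tau_B$ maintains the invariant. ∎

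### Proof of Lemma 4.7

Keep the notation of the previous proof. Let $V_B$ be the state space of $B$ in $S_0$. Its state space $A_B$ in $S_\epsilon$ is a coset of $V_B$. We have $\dim V_B=1$ for check blocks and $\dim V_B=2$ otherwise.

**Step 1: the group.** A pair $(\gamma,\gamma')\in\Gamma^2$ acts monomially on matrices by $X\mapsto\gamma X\gamma'^\top$. Extend this action by moving and scaling all variables of a cell together. The result is a symmetry of $S_0$. It carries $S_1$ to the system with right-hand side $(\gamma\mathbf c)(\gamma'\mathbf c)^\top$. By (O3), the matrix
$$\mathbf c\mathbf c^\top-(\gamma\mathbf c)(\gamma'\mathbf c)^\top=(\mathbf c-\gamma\mathbf c)\mathbf c^\top+(\gamma\mathbf c)(\mathbf c-\gamma'\mathbf c)^\top$$
equals $\sum X_i-\sum Y_j$ for some matrices satisfying all pencil blocks. Translating by their completion therefore gives a symmetry of $S_1$ with the same linear part.

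Let $\Lambda$ be generated by these symmetries of $S_\epsilon$, the translations by $M$, and the symmetries of the individual adders from Lemma 4.5(3). All its linear parts preserve $M$.

**Step 2: pairs of blocks.** A pencil block or a check block is determined by its sort and any cell it meets. An adder is determined by its cell and position. Thus $\Lambda$ is transitive on the blocks of each sort.

Given two blocks, choose a cell meeting each. Using $\Gamma^2$, move this pair of cells to one of at most $r^2$ representatives. Blocks in different adders can then be moved independently, while pairs in a common adder form at most four orbits. Hence there are at most $4r^2$ orbits on pairs of blocks of two given sorts.

**Step 3: $M$ restricts onto every $V_B$.** For the block of $X_i$ with pencil $\pi$ and column $g$, use $w_{ij}(\mathbf a,\mathbf b)$ with $\mathbf a\in\mathcal C_{i,\pi}$ arbitrary and $\mathbf b(g)=1$. Blocks of $Y_j$ are symmetric.

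In a cell $(f,g)$, use linear combinations of the solutions $w_{ij}(\mathbf a,\mathbf b)$ with $\mathbf a(f)=\mathbf b(g)=1$. They realize all entries satisfying $\sum X_i(f,g)=\sum Y_j(f,g)$. This handles the check block and gives arbitrary inputs to any one adder.

An adder solution with zero terminals extends by zero to an element of $M$. So $M$ realizes every solution of each adder, and Lemma 4.5(2) applies. In particular, $\Lambda$ is transitive on the nodes of each sort.

**Step 4: two distinct blocks.** For $B\ne B'$, let $\bar V$ be the quotient of $V_B\oplus V_{B'}$ by the image of $M$. We show that $\dim\bar V\le1$, and that $\bar V=0$ for two pencil blocks.

For two pencil blocks, we may assume by symmetry that $B$ belongs to $X_i$, with pencil $\pi$ and column $g$. We choose $j$ and $\mathbf b\in\mathcal C_j$ with $\mathbf b(g)=1$ so that $w_{ij}(\mathbf a,\mathbf b)$ vanishes on $B'$ for all $\mathbf a\in\mathcal C_{i,\pi}$:

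- If $B'$ belongs to $Y_{j'}$, take $j\ne j'$.
- If $B'$ belongs to an $X$-matrix and lies in a column $g'\ne g$, take $\mathbf b(g')=0$, using (O1).
- Otherwise $B'$ has a different matrix or a disjoint pencil, and any choice works.

These solutions realize all of $V_B$. With Step 3, this gives $\bar V=0$.

If one block is a check block, Step 3 applied to the other gives $\dim\bar V\le1$. In the remaining case we may assume that $B$ lies in an adder. It suffices to find an element of $M$ that vanishes on $B'$ but not on $B$. If $B'$ lies in the same adder, use the last assertion of Lemma 4.5(2) and Step 3. Otherwise use a solution supported on the private variables of that adder.

**Step 5: pairs of states.** We show that the stabilizer of $(B,B')$ has at most three orbits on $A_B\times A_{B'}$.

Suppose $B\ne B'$. The $M$-orbits on $A_B\times A_{B'}$ form an affine space with direction $\bar V$, so only the case $\dim\bar V=1$ needs an argument. Then one of the blocks, say $B$, lies in a single cell $(f,g)$. Let $B'$ meet the cell $(f',g')$.

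By (O5), choose $\gamma$ fixing $f,f'$ and multiplying coordinate $f$ by a generator $\lambda$ of $\mathbb F^*$. The symmetry associated with $(\gamma,1)$ fixes both blocks, and its linear part is multiplication by $\lambda$ on $V_B$. Step 3 for $B'$ shows that $V_B\to\bar V$ is onto. The symmetry therefore acts on the affine line of $M$-orbits with multiplier $\lambda\ne1$. It has one fixed point and one further orbit.

If $B=B'$, the $M$-orbits correspond to differences in $V_B$, on which the stabilizer acts through its linear parts. For a pencil block there are two orbits, by (O4). For any other block, (O5) supplies all nonzero scalars. This leaves two orbits for a check block. For an adder block, scalars and shifts leave at most three: $\delta\ne0$, then $\delta=0\ne v_0$, and zero.

Multiplying by the bound of Step 2 gives $12r^2$. ∎

### Proof of Theorem 3.2

Fix $d$, let $K\to\infty$, and build $G_0,G_1$ from the obstruction of Lemma 4.2. Then $q=24d-9$, $r=6^d$ and $G_0\equiv_{K^d}G_1$. The number of nodes lies between $p$ and $p^{O(d)}$. It thus tends to infinity, and its logarithm is $O_d(K^2)$.

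**1.** Distinct states of one block are non-adjacent. A compatibility graph therefore has a clique with as many nodes as there are blocks exactly when its system is solvable. By Lemma 4.6, $G_0\not\cong G_1$. For $d=1$, Lemma 4.7 bounds both ranks by $12\cdot6^2\cdot15^2=97200$, and $K=\Omega(\sqrt{\log n})$.

**2.** Number the sorts by $\mathbb Z/q$. The nodes of $T_\epsilon$ are the tuples $(v_i)_{i\in\mathbb Z/q}$ of nodes of $G_\epsilon$ such that, for some offset $j$, each $v_i$ has sort $i+j$. Distinct tuples are adjacent if they are equal or adjacent in every coordinate.

The group $\Lambda^q$ acts coordinatewise, and cyclic shifts are also automorphisms. Together they are transitive. Fixing the offsets of two tuples and applying Lemma 4.7 in each coordinate gives
$$\operatorname{rk}(T_\epsilon)\le q^2(12r^2)^q,$$
which depends only on $d$. Playing the strategy of Lemma 4.6 in each coordinate preserves offsets and shows $T_0\equiv_{K^d}T_1$.

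Let $b$ be the number of tuples of blocks that underlie nodes of $T_\epsilon$. Distinct nodes over the same tuple of blocks are non-adjacent. The zero states give a clique of size $b$ in $T_0$. Such a clique in $T_1$ would contain a node over every tuple of blocks. Its first coordinates would be mutually consistent and would cover every block, giving a solution of $S_1$. Hence $T_0\not\cong T_1$.

Finally, choose $d>2\alpha$. The number $n$ of nodes of $T_\epsilon$ satisfies $\log n=O_d(K^2)$, so $K^d\ge\lceil(\log n)^\alpha\rceil$ for large $K$. ∎

The last inequality also holds when $n$ is replaced by any fixed power of $n$. We use this, with the same $T_0,T_1$, in the two remaining proofs.

### Proof of Theorem 3.3

We first show that, for large $K$, every node of $T_\epsilon$ is adjacent to more than three quarters of all nodes. A block meets at most $p+1$ cells, and a uniformly random block of a given sort meets every cell with the same probability. It therefore shares a cell with a fixed block with probability at most $(p+1)^2/|\Phi|^2\le p^{-4}$.

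Conditioned on its offset, a random node of $T_\epsilon$ has such a random block in each coordinate. It is thus adjacent to a fixed node with probability at least $1-qp^{-4}>3/4$. In particular, any four nodes have a common neighbor.

Call two edges *connected through triangles* if they are joined by a sequence of edges in which consecutive edges lie in a common triangle. Any two edges $uv,u'v'$ of $T_\epsilon$ are connected in this way. Indeed, take a common neighbor $w$ of their endpoints and a common neighbor $w'$ of $u,u',w$. Then use the triangles $uvw$, $uww'$, $u'ww'$ and $u'v'w$.

Let $H$ be the Cartesian product $T_0\,\square\,T_1$. It is connected and vertex-transitive, with rank at most $\operatorname{rk}(T_0)\operatorname{rk}(T_1)$. Every triangle lies in a layer, that is, a copy of one factor. The classes of edges connected through triangles are therefore exactly the edge sets of the layers, and automorphisms permute the layers. Since $T_0\not\cong T_1$, an edge in a $T_0$-layer is never automorphic to an edge in a $T_1$-layer.

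Put $k=K^d$. Choose an edge $u_0v_0$ of $T_0$. Duplicator's strategy supplies an edge $u_1v_1$ of $T_1$ with $(T_0,u_0,v_0)\equiv_k(T_1,u_1,v_1)$. Consider the non-automorphic edges
$$e=\big((u_0,u_1),(v_0,u_1)\big),\qquad e'=\big((u_0,u_1),(u_0,v_1)\big).$$
Duplicator plays the first coordinate of $(H,e)$ against the second coordinate of $(H,e')$, and the second against the first. Both starting positions are winning, so $(H,e)\equiv_k(H,e')$. ∎

### Proof of Theorem 5.1

Let $t=|V_{T_0}|$ and $N=t^2$. Take *hubs* $1,\dots,N$. Join hub $i$ to every node of $i$ private copies of $T_1$ and $N-i$ private copies of $T_0$. For each set of three hubs, add a *triple node* adjacent to exactly those hubs. The resulting graph $H$ is connected and has
$$n=N+N^2t+\binom N3=\Theta(t^6)$$
nodes.

**1.** Triple nodes have degree 3, nodes in copies have degree between $3t/4$ and $t$, and hubs have degree greater than $t$. Automorphisms therefore preserve these three kinds of nodes and permute the copies.

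Since $T_0\not\cong T_1$, each hub is identified by the number of copies of $T_1$ attached to it. All hubs, and hence all triple nodes, are fixed. Only $N^2t=O(n^{5/6})$ nodes remain. Distinct two-element sets of fixed nodes are non-automorphic links.

**2 and 3.** Form $H'$ by replacing every copy of $T_1$ with $T_0$. Then $H\equiv_kH'$: Duplicator fixes the hubs and triple nodes, and plays a separate winning strategy on each copy.

Automorphisms of $H'$ can permute the hubs arbitrarily, permute the copies at each hub, and act independently within each copy. Thus $H'$ has three node orbits. Its orbits on ordered pairs are counted as follows.

| Kind of pair | Number of orbits |
|---|---|
| Two nodes in one copy | $\operatorname{rk}(T_0)$ |
| Nodes in different copies | 2 |
| Two hubs | 2 |
| Two triple nodes | 4 |
| Each of the six ordered pairs of different kinds | 2 |

Hence $\operatorname{rk}(H')\le\operatorname{rk}(T_0)+20$.

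Every node or pair of $H$ is $\equiv_k$-equivalent to a node or pair of $H'$. So $H$ has at most three classes of nodes and at most $\operatorname{rk}(T_0)+20$ classes of pairs. Degrees already distinguish the three node classes, which gives $\hat r_H=1-2/(n-1)$. Every link function of order $k$ is constant on each class of pairs, and $\operatorname{rk}(T_0)$ is bounded in terms of $\alpha$. ∎
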